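# A PHASE TRANSITION FOR THE LAG TABLES OF AN I.I.D. SERIES, WITH DISTRIBUTION THEORY FOR BINNED MEASURES OF SERIAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Sort a series of length $n$ into $m$ cells and cross-tabulate it against its circular lags. Every pairwise measure of serial dependence computed from the binned data, including entropy, is a function of these tables. We determine when the tables can be treated as independent cross sections. If the series is i.i.d. and the cell counts are comparable, the tables at any $p$ lags below $n/2$ are, given the counts, within total variation distance $C(p^2m^3\ln n/n)^{1/2}$ of independent Fisher–Yates tables. The threshold is sharp up to the logarithm: for lags $1,\dots,p$ with $p\ge2$ and $m\ge6$ cells of equal count, the distance tends to one when $p^2m^3/n\to\infty$. Below the threshold, every statistic of the tables has its cross-sectional null distribution, even if smoothing parameters and lags are selected from the tables. For one lag coprime to $n$, the chi-square divergence is exactly $(m-1)/(n-m+1)$. At lag one, with comparable counts, the equivalence extends to Markov chains on the cells with initial and transition probabilities of order $1/m$, provided $m^2\ln n/n\to0$.

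KEYWORDS: Contingency tables, entropy, Fisher–Yates distribution, phase transition, portmanteau test, serial dependence, total variation.

## 1. INTRODUCTION

MOST NONPARAMETRIC MEASURES OF SERIAL DEPENDENCE are borrowed from cross sections. One takes a statistic designed for independent pairs, applies it to $(X_t,X_{t+j})$, and plots the result against $j$. The plot is then read like a correlogram, as if each ordinate had its cross-sectional null distribution and different ordinates were independent. Neither property is evident, because the pairs overlap and all lags use the same observations.

These properties have been studied for one statistic, or one class of statistics, at a time. Robinson (1991) and Granger and Lin (1994) developed entropy measures. Hong and White (2005) studied the null distribution of a kernel entropy measure and its asymptotic independence over a fixed number of lags. They left a growing number of lags, data-driven bandwidths, and the Hellinger measure for later work. Separate theories exist for serial rank statistics (Hallin, Ingenbleek, and Puri (1985)), distribution functions (Skaug and Tjøstheim (1993), Hong (1998)), empirical copulas (Genest and Rémillard (2004)), chi-square statistics (Bagnato, Punzo, and Nicolis (2012)), and kernel embeddings (Li, Xu, and Zhou (2026)). These results do not say whether a general principle is at work, or where it ends.

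In this paper we establish such a principle for binned data and locate its limit. We study the lagged contingency tables themselves, in total variation, so that one theorem covers every statistic computed from them. With $p$ lags and $m$ cells of comparable count, the governing quantity is

$$\tau\equiv p^2m^3/n .$$

When $\tau\ln n\to0$, no test can distinguish the lag tables of an i.i.d. series from the tables of $p$ unrelated samples of independent pairs with the same margins. When $\tau\to\infty$, with at least two consecutive lags $1,\dots,p$ and at least six cells of equal count, a cubic statistic distinguishes them almost without error. The obstruction lies in the relations among lags: the lag-one table alone has its cross-sectional distribution whenever $m=o(n)$.

The closest earlier work is of two kinds. For one lag, Whittle (1955) and Dawson and Good (1957) gave the exact law of transition counts, which is a contingency table probability times a determinant. Our one-lag results control this determinant as $m$ grows. For several lags we know of no such formula. The closest results there concern other objects, namely the cubic thresholds for Wishart matrices (Jiang and Li (2015), Bubeck, Ding, Eldan, and Rácz (2016)) and random intersection matrices (Brennan, Bresler, and Nagaraj (2020)). We borrow the signed triangle statistic from Bubeck et al. (2016), and the idea of revealing one row at a time from Bubeck and Ganguly (2018). Those matrices are sums of independent terms. Lag tables are sums of overlapping terms, lie on a lattice, and have fixed margins, so they require a different local analysis.

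Section 2 defines the tables, and Section 3 states the main results. Section 4 applies them to testing, and Section 5 treats power. The proofs occupy the two Appendixes. The letters $c$ and $C$ denote positive constants that depend at most on the constant $\Lambda$ introduced below, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. LAG TABLES AND MEASURES OF SERIAL DEPENDENCE

Divide the sample space into $m$ cells. Let $W_t\in\{1,\dots,m\}$ be the cell containing $X_t$, and let $r_a$ be the number of $t\le n$ with $W_t=a$. Time indices are read modulo $n$. The *lag table* of order $j$ is

$$N_j(a,b)\equiv\sum_{t=1}^n\mathbb 1(W_t=a,\ W_{t+j}=b).\tag{2.1}$$

Its row and column sums are $r_1,\dots,r_m$. The binned entropy measure is

$$\hat{\mathcal I}_n(j)\equiv\sum_{a,b}\frac{N_j(a,b)}{n}\ln\frac{nN_j(a,b)}{r_ar_b}.\tag{2.2}$$

Other functions of $N_j$ include Pearson's statistic and the binned versions of the Hellinger measure, distance covariance, and kernel entropy estimators. Cross-validation criteria for binned bivariate density estimators are also functions of $N_j$.

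For $n$ i.i.d. pairs with independent components, the table given these margins has the *Fisher–Yates* distribution

$$\mu(N)=\frac{\left(\prod_a r_a!\right)^2}{n!\,\prod_{a,b}N(a,b)!}.\tag{2.3}$$

This is also the law of the table of two independent uniformly random arrangements of the cell labels. We compare the lag tables with independent draws from $\mu$ in the distance $d_{TV}(\nu,\nu')\equiv\sup_A|\nu(A)-\nu'(A)|$.

Some binning is necessary for such a comparison. For continuous data, the unbinned lag-one scatterplot determines the circular order of the sample, and hence every other scatterplot.

## 3. ASYMPTOTIC DISTRIBUTION

Let $\mathbb H_0$ be the hypothesis that $\{X_t\}$ is i.i.d. No moment, smoothness, or support condition is imposed, and $X_t$ may be a vector.

ASSUMPTION A.1: *The cells are nonrandom or are determined by the unordered sample, and each contains an observation.*

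ASSUMPTION A.2: *We have $m\ge2$ and $n/(\Lambda m)\le r_a\le\Lambda n/m$ for all $a$, where $\Lambda\geq1$ is a constant.*

In Sections 3 and 4 all distributions are conditional on the unordered sample. Under $\mathbb H_0$, the sequence $(W_t)$ is then a uniformly random arrangement with counts $r_a$. Cells formed from the sample quantiles of continuous scalar data satisfy both assumptions, and they make the tables invariant under increasing transformations.

### 3.1. *A Single Lag*

Put $\hat P(a,b)\equiv N(a,b)/r_a$, $\Pi(a,b)\equiv r_b/n$, and $\mathcal D(N)\equiv\det(I-\hat P+\Pi)$.

THEOREM 3.1: *Suppose Assumption* A.1 *and $\mathbb H_0$ hold and $j$ is coprime to $n$. Then $\Pr(N_j=N)=\mathcal D(N)\mu(N)$, where $0\le\mathcal D(N)\le n$, and*

$$\sum_N[\mathcal D(N)-1]^2\mu(N)=\frac{m-1}{n-m+1}.$$

*In particular, the law of $N_j$ is within total variation distance $\frac12[(m-1)/(n-m+1)]^{1/2}$ of $\mu$.*

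The first assertion is the circular form of Whittle's formula. The second shows that overlap is harmless even for tables in which almost every entry is zero.

### 3.2. *Heuristics on the Interaction Between Lags*

Let $A_j$ be $N_j$ centered and scaled to have entries of variance about one. A triple $(W_t,W_{t+i},W_{t+i+j})$ contributes to three tables. This gives

$$\sum_{i+j\le p}\operatorname{tr}(A_iA_jA_{i+j}')$$

a mean of order $p^2m^3/\sqrt n$. For independent tables the sum has mean zero and variance of order $p^2m^3$. The squared ratio of signal to noise is therefore $\tau$.

The difficult part is to show that no other statistic does much better. A normal approximation is not accurate enough. Each entry has skewness of order $m/\sqrt n$, and the squared skewnesses sum to $pm^4/n$, which can diverge while $\tau\to0$. We instead reveal the tables one cell label at a time. At each step we derive a local formula for both conditional laws, and show that their skewness terms are identical and cancel.

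### 3.3. *Many Lags*

Let $\mathcal J$ be a set of $p$ integers in $(0,n/2)$, and let $\nu$ be the joint law of $(N_j)_{j\in\mathcal J}$. The following is our main result.

THEOREM 3.2: *Suppose Assumptions* A.1 *and* A.2 *and $\mathbb H_0$ hold.*

(a) *For every such set $\mathcal J$,*

$$d_{TV}(\nu,\mu^{\otimes p})\le\varepsilon_n\equiv C\left(\frac{p^2m^3\ln n}{n}\right)^{1/2}.$$

(b) *If $\mathcal J=\{1,\dots,p\}$ with $p\ge2$, $m\ge6$, and all $r_a$ are equal, then*

$$d_{TV}(\nu,\mu^{\otimes p})\ge1-C\left(\frac{n}{p^2m^3}+\frac1{\sqrt n}\right).$$

If $p\asymp n^{\alpha}$ and $m\asymp n^{\beta}$, the two phases are separated by the line $2\alpha+3\beta=1$. The lags in part (a) may be seasonal or of the same order as $n$.

In terms of the cell width $h=1/m$, part (a) requires $nh^3/(p^2\ln n)\to\infty$. For comparison, Hong and White (2005) assume $nh^4/\ln n\to\infty$, $nh^7\to0$, and fixed $p$. Their estimator uses unbinned data, however. Theorem 3.2 applies to an unbinned statistic only after it has been approximated by a function of the tables.

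## 4. HYPOTHESIS TESTING

For each lag choose any real statistic $S_j(N_j)$, such as (2.2). It may depend on the unordered sample, and it may use a bandwidth or a coarser partition selected from $N_j$. Its randomized cross-sectional $p$-value is

$$U_j\equiv\mu\{N:S_j(N)>S_j(N_j)\}+U_j'\,\mu\{N:S_j(N)=S_j(N_j)\},$$

where the $U_j'$ are auxiliary i.i.d. U[0, 1] variables.

THEOREM 4.1: *Suppose Assumptions* A.1 *and* A.2 *and $\mathbb H_0$ hold.*

(a) *The law of any function of $(N_j)_{j\in\mathcal J}$ and the unordered sample is within total variation distance $\varepsilon_n$ of its law under $\mu^{\otimes p}$.*

(b) *For every choice of the $S_j$, the vector $(U_j)_{j\in\mathcal J}$ is within total variation distance $\varepsilon_n$ of an i.i.d.* U[0, 1] *vector.*

(c) *Under the conditions of Theorem* 3.2(b), *if $\tau\to\infty$, there are statistics $S_j$ for which the distance in* (b) *tends to one.*

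Suppose $\tau\ln n\to0$. By (a), any null limit theorem for independent tables with these margins is also a theorem about serial dependence. By (b), the normal scores $\mathcal T_n(j)\equiv\Phi^{-1}(1-U_j)$ behave as an i.i.d. N(0, 1) sequence, where $\Phi$ is the normal CDF. Thus

$$p^{-1/2}\sum_{j\in\mathcal J}\mathcal T_n(j)\xrightarrow{d}\mathrm N(0,1),\qquad
\Pr\Big[\min_jU_j\le1-(1-\alpha)^{1/p}\Big]\to\alpha,$$

whether or not $p$ and $m$ grow. The first statement gives a portmanteau test, and the second gives simultaneous bands for the entropy correlogram. A rule that selects lags from the scores can be calibrated on Gaussian noise in the same way.

Any one statistic can also be calibrated exactly by permuting the series. What Theorem 4.1 adds is the product structure: the law of a single cross-sectional table calibrates every lag and every combination of lags. Part (c) shows that this uniform guarantee ends at the threshold. Particular measures may remain asymptotically independent beyond it.

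## 5. ASYMPTOTIC POWER

At lag one, the equivalence also holds away from the null.

ASSUMPTION A.3: *The cells are nonrandom, and $\{W_t\}$ is a Markov chain whose initial probabilities $P_0(a)$ and transition probabilities $P(a,b)$ all lie in $[1/(\Lambda m),\Lambda/m]$. They may depend on $n$.*

Let $\nu^P$ be the law of $N_1$ given the counts $(r_a)$. Let $\mu^P$ be the law of the table of $n$ independent copies of $(W_1,W_2)$, given that both margins equal $(r_a)$.

THEOREM 5.1: *Suppose Assumption* A.3 *holds. For all counts satisfying Assumption* A.2,

$$d_{TV}(\nu^P,\mu^P)\le C\,(m^2\ln n/n)^{1/2}.$$

Hence, if $m^2\ln n/n\to0$, every test based on $N_1$ has asymptotically the same conditional power as in a cross section. The statement is uniform over Assumption A.3, so it covers fixed alternatives and local alternatives at every rate. The Markov assumption concerns the binned series.

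## 6. CONCLUSION

For cells of comparable count, the lag tables of an i.i.d. series can be replaced by independent cross-sectional tables when $p^2m^3\ln n=o(n)$. This gives one null distribution theory for all binned pairwise measures of serial dependence. The replacement can fail completely when $p^2m^3/n\to\infty$. We have not determined the behavior in the logarithmic gap between these conditions, and we have not treated estimated residuals or alternatives with many lags.

## APPENDIX A: PROOFS OF THEOREMS

Put $r\equiv n/m$ and $\lambda\equiv n/m^2$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathrm i$ for the imaginary unit.

PROOF OF THEOREM 3.1: Regard the sample as $n$ labeled items placed on the circle in uniformly random order. The map $\sigma$ sending each item to the one $j$ steps later is a uniform $n$-cycle, and $N_j(a,b)$ counts the items of cell $a$ that $\sigma$ sends to cell $b$. For a uniform permutation this table has law $\mu$. Tables correspond to double cosets of the subgroup $\mathcal H$ that preserves the cells (see Diaconis and Simper (2022)). Hence $\Pr(N_j=N)/\mu(N)$ is the average of $n\mathbb 1(\sigma\text{ is an }n\text{-cycle})$ over a double coset, and it lies in $[0,n]$.

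Let $\varrho_k$ be the $k$th exterior power of the representation of the symmetric group on zero-sum functions. The $\varrho_k$, $0\le k<n$, are irreducible and inequivalent, with dimensions $\binom{n-1}{k}$ (Fulton and Harris (1991)). From the eigenvalues of a permutation matrix,

$$n\mathbb 1(\sigma\text{ is an }n\text{-cycle})=\det[I-\varrho_1(\sigma)]=\sum_k(-1)^k\operatorname{tr}\varrho_k(\sigma).$$

Averaging replaces $\operatorname{tr}\varrho_k(\sigma)$ by $\operatorname{tr}[E_k\varrho_k(\sigma)]$, where $E_k$ projects on the $\mathcal H$-invariant vectors.

The zero-sum functions split into the space $\mathcal C$ of those constant on cells and the $m$ spaces of those supported on one cell. No positive exterior power of any of the latter spaces has a nonzero invariant vector. Thus the range of $E_k$ is $\wedge^k\mathcal C$. The compression of $\sigma$ to $\mathcal C$ is $\hat P$, so the average equals $\det[(I-\hat P)|_{\mathcal C}]=\mathcal D(N)$. By Schur orthogonality,

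$$E_\mu\mathcal D^2=\sum_{k=0}^{m-1}\frac{\binom{m-1}{k}}{\binom{n-1}{k}}=\binom{n-1}{m-1}^{-1}\sum_{k=0}^{m-1}\binom{n-1-k}{n-m}=\frac{n}{n-m+1}.$$

Subtracting one gives the identity, and the Cauchy–Schwarz inequality gives the last assertion. *Q.E.D.*

PROOF OF THEOREM 3.2(a): We may assume $\tau\ln n\le c_0$, where $c_0$ is a small constant chosen last. Then $n$ is large, $\lambda\ge n^{1/3}$, and $p/\lambda\le n^{-1/6}$. We use Lemmas A.1–A.6, which are proved in Appendix B.

*Reduction to one cell.* For $a<m$, let $T_a$ collect the entries $N_j(a,b)$ and $N_j(b,a)$ with $b\le a$ and $j\in\mathcal J$, each listed once. The vectors $T_1,\dots,T_{m-1}$ determine the tables. Define the labels $\ell_t\equiv\min(W_t,a)$, which determine $T_{<a}\equiv(T_1,\dots,T_{a-1})$.

Let $\nu_a$ be the law of $T_a$ given the labels. Let $\mu_a$ be its law under $\mu^{\otimes p}$ given $T_{<a}$. Put $d_H^2(\nu,\nu')\equiv\sum_x[\sqrt{\nu(x)}-\sqrt{\nu'(x)}]^2$.

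LEMMA A.1: *We have $d_{TV}(\nu,\mu^{\otimes p})\le9[\sum_{a<m}E\,d_H^2(\nu_a,\mu_a)]^{1/2}$.*

Fix $a$. Put $V\equiv\{t:\ell_t=a\}$, $v\equiv|V|$, $\rho\equiv r_a/v$, and $\bar\rho\equiv\rho(1-\rho)$. Then $\bar\rho\asymp\rho\asymp1/(m-a+1)$. It therefore suffices to show

$$E\,d_H^2(\nu_a,\mu_a)\le C\rho\tau.\tag{A1}$$

*Two Bernoulli models.* Let $\pi_b$ be the proportion of labels equal to $b\le a$. For $j\in\mathcal J^\pm\equiv\mathcal J\cup(-\mathcal J)$, put $V_{jb}\equiv\{t\in V:\ell_{t+j}=b\}$ and $v_{jb}\equiv|V_{jb}|$.

Attach i.i.d. Bernoulli($\rho$) variables to a set of sites. In the *serial model* the sites are the $t\in V$, and $\eta^j_t$ denotes the variable at $t$, whatever $j$ is. In the *decoupled model* the sites are the pairs $(t,j)\in V\times\mathcal J^\pm$, and $\eta_t^j$ denotes the variable at $(t,j)$. Consider the integers

$$\sum_{t\in V_{jb}}\eta^j_t\quad(j\in\mathcal J^\pm,\ b<a),\qquad Q_j\equiv\sum_{t\in V_{ja}}\eta_t^j\eta_{t+j}^{-j}\quad(j\in\mathcal J),\tag{A2}$$

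and the *totals* $\sum_{t\in V}\eta_t^j$. There are $d_0=1$ distinct totals in the serial model and $d_0=2p$ in the decoupled model.

Given that every total equals $r_a$, the vector (A2) has law $\nu_a$ in the serial model, because $\{t:W_t=a\}$ is a uniform $r_a$-subset of $V$. It has law $\mu_a$ in the decoupled model. To see this, realize the $j$th Fisher–Yates table from the pairs $(W'_t,W''_{t+j})$ of two independent arrangements. Given the two truncated label sequences, the positions of $a$ are independent uniform subsets. The law of the new entries depends on the truncated sequences only through their table, which is determined by $T_{<a}$. It can therefore be computed with both sequences equal to $(\ell_t)$.

*Coordinates.* Let $\mathcal E_1$ be the event that $v\pi_b/2\le v_{jb}\le2v\pi_b$ for all $j,b$. By Lemma B.1 and Chebyshev's inequality, $\Pr(\mathcal E_1^c)\le Cpm^2/v\le C\rho\tau$. We work on $\mathcal E_1$.

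With $\xi\equiv\eta-\rho$, define the following variables $Y_\alpha$, whose variances are $\sigma_\alpha^2$:

$$\begin{aligned}
Y_{0j}&\equiv\sum_{t\in V}\xi_t^j,&\sigma_0^2&=\bar\rho v\asymp r,\\
Y_{jb}&\equiv\sum_{t\in V_{jb}}\xi_t^j\quad(b\le a),&\sigma_{jb}^2&=\bar\rho v_{jb}\asymp r\pi_b,\\
Y_j&\equiv\sum_{t\in V_{ja}}\xi^j_t\xi^{-j}_{t+j},&\sigma_j^2&=\bar\rho^2v_{ja}\asymp\lambda .
\end{aligned}$$

All these variances are at least $c\lambda$, and

$$Q_j=Y_j+\rho Y_{ja}+\rho Y_{-j,a}+\rho^2v_{ja}.\tag{A3}$$

Let $w=(u,f,q)$ consist of coefficients $u$ for the $d_0$ centered totals, $f_j(b)$ for $Y_{jb}$, and $q_j$ for $Y_j$. We require each $f_j$ to be centered, that is, $\sum_bv_{jb}f_j(b)=0$. Give this space, of dimension $d\le2pm$, the norm $|w|^2\equiv\sum_\alpha\sigma_\alpha^2|w_\alpha|^2$. The inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex $w$. Write

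$$L(w)\equiv\sum_\alpha w_\alpha Y_\alpha=\langle w,Y\rangle=\sum_sh_s\xi_s+\sum_{\{s,s'\}}q_{ss'}\xi_s\xi_{s'},$$

where $s,s'$ are sites. The second equality defines the random vector $Y$. Each site belongs to at most two pairs for each lag, and different lags give different pairs. By the Cauchy–Schwarz inequality,

$$\sum_\alpha{}^{\!u}\,|w_\alpha|+\sum_j\max_b|f_j(b)|+\sum_j|q_j|\le C(p/\lambda)^{1/2}|w|,\tag{A4}$$

where the first sum runs over the $u$-coordinates.

Split $Y=(Y^u,Y^\circ)$ into its $u$-part and its $(f,q)$-part. The totals equal $r_a$ exactly when $Y^u=0$. In that case $Y^\circ$ is the image of the integer vector (A2) under an affine bijection that is the same in both models. Let $\mathcal L$ be the image of all integer vectors. We regard $\nu_a$ and $\mu_a$ as laws on $\mathcal L$.

Finally, with expectations taken over the Bernoulli variables, put

$$M(w)\equiv Ee^{L(w)},\qquad\Psi(w)\equiv\ln M(w)-\tfrac12\langle w,w\rangle,\qquad\Xi(w)\equiv\tfrac16E(\xi^3)\sum_{j,b}v_{jb}f_j(b)^3 .$$

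The cubic $\Xi$ is the skewness term common to both models. Let $F_k$, $k\ge2$, be the term of degree $k$ in the Taylor series of $\Psi-\Xi$. The norm of a homogeneous polynomial is that of its symmetric coefficient tensor in orthonormal coordinates.

LEMMA A.2: *There is a function $\delta$ of the labels, with $\delta^2\ge p^2/\lambda$ and $E\delta^2\mathbb 1_{\mathcal E_1}\le C\rho\tau$, such that the following holds on $\mathcal E_1$. In the serial model,*

$$\|F_k\|\le k^{Ck}\,\delta\,n^{-\max(k-4,0)/12}.$$

*In the decoupled model, $F_k$ is a sum of $p$ homogeneous polynomials, each involving at most two $u$-coordinates, and the sum of their norms obeys the same bound.*

The remaining lemmas hold in both models.

LEMMA A.3: *There is a radius $R_0=c(\lambda/p)^{1/2}$ such that, on $\mathcal E_1\cap\{\delta\le1\}$:* (a) *$M(w)\le e^{C|w|^2}$ for real $|w|\le R_0$;* (b) *$\Psi$ is analytic for complex $|w|\le R_0$, and its term of degree $k\geq3$ is at most $CR_0^{2-k}|w|^k$ in modulus.*

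Let $T^+\in\mathbb Z^d$ consist of (A2) and the totals, and let $\phi$ be its characteristic function on the torus $[-\pi,\pi]^d$. The identity $L(w)=\theta'T^++\text{constant}$, obtained from (A3), defines a linear bijection $w\mapsto\theta$. We say that $w$ *represents* $\theta$ modulo $2\pi$. Put $K\equiv C_0pm\ln n$, where $C_0$ is large. The ratio $K/R_0^2$ is a constant multiple of $\tau\ln n$, so it can be made as small as we wish.

LEMMA A.4: *There are a constant $C_1$ and an event $\mathcal E_2$ for the labels, with $\Pr(\mathcal E_2^c)\le e^{-K}$, such that the following holds on $\mathcal E_1\cap\mathcal E_2\cap\{\delta\le1\}$. Outside a fraction $e^{-K}$ of the torus, either $|\phi(\theta)|\le2e^{-K}$ or $\theta$ is represented by some $w$ with $|w|^2\le C_1K$.*

Put $R^2\equiv C_2K$ with $C_2\ge C_1$ large, and $\mathcal E\equiv\mathcal E_1\cap\mathcal E_2\cap\{\delta\le c_1\}$ with $c_1$ small. Then $\Pr(\mathcal E^c)\le C\rho\tau$. Let $Z$ and $Z'$ be independent standard normal vectors in the $w$-space and the $(f,q)$-space, respectively. Let $\gamma(x)$ be the density of $Z'$ at $x$ times the volume $\omega$ of a fundamental cell of $\mathcal L$. Let $\operatorname{pr}$ be the radial projection onto the complex ball of radius $2R$.

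LEMMA A.5: *On $\mathcal E$ we have $|\Psi(w)|\le R^2/100$ for complex $|w|\le4R$. There is a real constant $\kappa_0$, with $|\kappa_0|\le C\delta$, such that $\tilde\Psi\equiv\kappa_0+\Psi\circ\operatorname{pr}$ and the real function $G(x)\equiv E\exp\tilde\Psi(x+\mathrm iZ)$ satisfy*

$$\sum_{x\in\mathcal L}\big|\Pr(Y^\circ=x\mid Y^u=0)-\gamma(x)G(x)\mathbb 1(|x|\le R)\big|\le n^{-10}.$$

LEMMA A.6: *Let $\bar Z$ be the point of $\mathcal L$ nearest to $Z'$, and put $\zeta\equiv\bar Z+\mathrm iZ$. On $\mathcal E$:* (a) $\gamma(x)\le2\Pr(\bar Z=x)$; (b) $\Pr(|\Xi(\zeta)|>1/8)\le n^{-4}$; (c) $\|\tilde\Psi(\zeta)-\Xi(\zeta)\|_4\le C\delta$; (d) $\|\exp\tilde\Psi(\zeta)\|_4\le C$.

*Completion of the proof.* Fix labels in $\mathcal E$. Use subscripts $S$ and $D$ for the two models, and let their vectors $Z$ have the same $(f,q)$-part. Then $\Xi(\zeta)$ is the same in both. Jensen's and Hölder's inequalities, the bound $|e^y-e^z|\le|y-z|(|e^y|+|e^z|)$, and Lemma A.6(c) and (d) give

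$$E[G_S(\bar Z)-G_D(\bar Z)]^2\le C\delta^2 .$$

Since $|e^z-1|<0.3$ for $|z|\le1/4$, Markov's inequality and Lemma A.6(b)–(d) give

$$\Pr[G_D(\bar Z)<\tfrac12]\le5E\big[|e^{\tilde\Psi_D(\zeta)}-1|\,\mathbb 1(|\tilde\Psi_D(\zeta)|>\tfrac14)\big]\le C(\delta^4+n^{-4})^{1/2}\le C\delta^2 .$$

For real $y,z$ we have $(\sqrt{y_+}-\sqrt{z_+})^2\le2(y-z)^2+\mathbb 1(z<1/2)$. Lemma A.5 remains true with $G_+$ in place of $G$. Together with Lemma A.6(a), these facts yield

$$d_H^2(\nu_a,\mu_a)\le Cn^{-10}+C\,E[G_S(\bar Z)-G_D(\bar Z)]^2+C\Pr[G_D(\bar Z)<\tfrac12]\le C\delta^2 .$$

Off $\mathcal E$ we use $d_H^2\le2$. Averaging over the labels proves (A1). *Q.E.D.*

PROOF OF THEOREM 3.2(b): We may assume that $n$ is large and $\tau\ge1$. Split the cells into three groups of sizes $m_g\ge\lfloor m/3\rfloor$. Let $\mathcal G_g$ be the set of times at which $W_t$ is in group $g$, and put $n_g\equiv m_gr$. Let the columns of $O_g$ be an orthonormal basis of the zero-sum vectors in $\mathbb R^m$ supported on group $g$. Define

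$$B_j^{gh}\equiv r^{-1}O_g'N_jO_h,\qquad\mathcal S\equiv\sum_{i,j\ge1,\ i+j\le p}\operatorname{tr}\big[B_i^{12}B_j^{23}(B_{i+j}^{13})'\big].$$

Let $\Phi_g$ have rows $r^{-1/2}O_g(W_t,\cdot)$, and let $J_g$ project $\mathbb R^n$ onto the zero-sum vectors supported on $\mathcal G_g$. Given the sets $\mathcal G_g$, the three $\Phi_g$ are independent. Each has orthonormal columns in the range of $J_g$, and its rows indexed by $\mathcal G_g$ are exchangeable. Hence, conditionally,

$$E\Phi_g=0,\qquad E\Phi_g(t,\alpha)\Phi_g(s,\beta)=\mathbb 1(\alpha=\beta)\frac{J_g(t,s)}{n_g-1}.\tag{A5}$$

*Independent tables.* Realize each table from its own pair of independent arrangements, and condition on all group memberships. By (A5), each $B_j^{gh}$ has centered, uncorrelated entries of variance at most $C/n$. The matrices $B_i^{12}$ and $B_j^{23}$, over all $i$ and $j$, are independent. Therefore $A_l\equiv\sum_{i+j=l}B_i^{12}B_j^{23}$ satisfies $E\|A_l\|^2\le Cpm^3/n^2$. Since $A_l$ depends only on tables of order below $l$, the terms $\operatorname{tr}[A_l(B_l^{13})']$ are martingale differences. Thus

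$$E_{\mu^{\otimes p}}\mathcal S^2\le Cp^2m^3/n^3=C\tau/n^2.\tag{A6}$$

*Lag tables.* Let $U$ be the circular shift matrix, and put $\Omega_g\equiv\Phi_g\Phi_g'$. Then $B_j^{gh}=\Phi_g'U^j\Phi_h$, so

$$\mathcal S=\sum_{i,j}\operatorname{tr}(\Omega_1U^i\Omega_2U^j\Omega_3U^{-i-j}).$$

Condition on the sets $\mathcal G_g$. By (A5), $\Omega_g=k_gJ_g+\tilde\Omega_g$, where $k_g=(m_g-1)/(n_g-1)\asymp m/n$ and $E\tilde\Omega_g=0$.

The matrix $\tilde\Omega_g$ is symmetric, is supported on $\mathcal G_g^2$, and has zero row sums. Its diagonal is zero because the counts are equal. Such matrices form an irreducible representation of the permutations of $\mathcal G_g$, of dimension $n_g(n_g-3)/2$. The law of $\tilde\Omega_g$ is invariant and $E\|\tilde\Omega_g\|^2\le m$. By Schur's lemma, its covariance operator is at most $Cm/n^2$ times the identity.

Expand $\mathcal S$ into eight terms. Each $J_g$ differs from a coordinate projection by a projection of rank one. Hence the term with no $\tilde\Omega_g$ equals

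$$k_1k_2k_3\sum_{i,j}\big[\#\{t\in\mathcal G_1:t+i\in\mathcal G_2,\ t+i+j\in\mathcal G_3\}+O(1)\big].$$

By Lemma B.1, this is at least $c\tau/n$ with probability at least $1-C/n$.

Consider a term with $l\geq1$ factors $\tilde\Omega_g$, and remove the constants $k_g$ from its coefficient tensor. The powers of $U$ are orthogonal and have squared norm $n$. Any product of these powers and the $J_g$ has squared norm at most $n$. The tensor therefore has squared norm at most $p^4n$ for $l=1$, and at most $p^2n^3$ for $l=3$. For $l=2$, grouping by the power of $U$ that joins the two random factors gives the bound $pn\cdot p^2n$.

Multiply these bounds by $(Cm/n^2)^l(Cm/n)^{6-2l}$ and divide by $(\tau/n)^2$. The resulting relative second moments are at most $C/(mn)$, $C/(pm^2)$, and $C/\tau$ for $l=1,2,3$. Since $\tau\ge1$ implies $pm^2\ge\sqrt n$, we get

$$\nu[\mathcal S\ge c\tau/(2n)]\ge1-C(\tau^{-1}+n^{-1/2}).$$

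By (A6), the same event has probability at most $C/\tau$ under $\mu^{\otimes p}$. *Q.E.D.*

PROOF OF THEOREM 4.1: Applying a possibly randomized function does not increase total variation distance, and the $U_j$ are i.i.d. uniform under $\mu^{\otimes p}$. This gives (a) and (b). For (c), take each $S_j$ injective. Then $N_j$ is almost surely a function of $U_j$, and this function maps the uniform law to $\mu$. Apply Theorem 3.2(b). *Q.E.D.*

PROOF OF THEOREM 5.1: Put $\epsilon\equiv(m^2\ln n/n)^{1/2}$, which we may assume small. We have $\mu^P(N)\propto\mu(N)\prod P(a,b)^{N(a,b)}$. A path with circular table $N$ has probability $\prod P(a,b)^{N(a,b)}$ times $P_0(W_1)/P(W_n,W_1)$. Averaging over rotations and using Theorem 3.1 gives

$$\nu^P(N)\propto\mathcal D(N)\mathcal B(N)\mu^P(N),\qquad\mathcal B(N)\equiv\sum_{a,b}\frac{N(a,b)}{n}\frac{P_0(b)}{P(a,b)}\asymp1.$$

A positive matrix can be scaled to any positive margins with equal totals (Sinkhorn (1967)). So there is a transition matrix $P^*(a,b)=x_aP(a,b)y_b$ with stationary law $(r_a/n)$. The row equations show that the $x_a$ are comparable, and the column equations show the same for the $y_b$. Thus $P^*(a,b)\asymp1/m$.

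Draw $n$ independent pairs from $r_aP^*(a,b)/n$. Conditioning on the margins gives $\mu^P$. The probability of these margins equals their probability under independence, which is at least $(n+1)^{-2m}$, times $n^n\operatorname{per}(A^*)/n!$. Here $A^*$ is the $n\times n$ doubly stochastic matrix whose $r_a\times r_b$ block has entries $P^*(a,b)/r_b$. Every such matrix has permanent at least $n!/n^n$ (Egorychev (1981)). Hence the conditioning event has probability at least $(n+1)^{-2m}$.

Before conditioning, $F\equiv\hat P-P^*$ is a sum of $n$ i.i.d. centered matrices of norm at most $Cm/n$. Also $E\|F\|^2\le Cm^2/n$, and every linear functional of norm one has variance at most $C/n$ at $F$. Bernstein's and Bousquet's inequalities (Boucheron, Lugosi, and Massart (2013)) give, with probability at least $1-3e^{-z}$,

$$\|F\|+|\operatorname{tr}F|\le C\big[m/\sqrt n+(zm/n)^{1/2}+zm/n\big].$$

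Taking $z=Cm\ln n$ shows that $\|F\|+|\operatorname{tr}F|\le C\epsilon$ with $\mu^P$-probability at least $1-n^{-10}$.

By Doeblin's bound, $(I-P^*+\Pi)^{-1}=I+A$, where $A=\sum_{l\ge1}(P^{*l}-\Pi)$ has entries $O(1/m)$. Hence $|\det(I+A)|\le\exp(\operatorname{tr}A+\|A\|^2/2)\le C$. On the event above, expanding the logarithm of the determinant gives

$$\det(I+A)\,\mathcal D(N)=\det[I-(I+A)F]=1+O(\epsilon).$$

On the same event, $\mathcal B(N)=\mathcal B^*+O(\epsilon)$ for a constant $\mathcal B^*\asymp1$. The function $\det(I+A)\mathcal D\mathcal B/\mathcal B^*$ is bounded by $Cn$ everywhere, so it is within $C\epsilon$ of one in $L^1(\mu^P)$. It is proportional to $d\nu^P/d\mu^P$, and the result follows. *Q.E.D.*

## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

We use three published results.

(i) If $y_1,y_2,\dots\ge0$ are functions of independent variables, and each variable enters at most $k$ of them, then $E\prod y_i\le\prod(Ey_i^k)^{1/k}$ (Finner (1992)).

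(ii) If $Z_1,Z_2$ are independent standard normal vectors, $F$ is real, locally Lipschitz, and integrable, and $\Upsilon$ is convex, then $E\Upsilon[F(Z_1)-EF]\le E\Upsilon[\frac\pi2\nabla F(Z_1)'Z_2]$ (Pisier (1986)). In particular, $\|F-EF\|_q\le C\sqrt q\,\||\nabla F|\|_q$ and $Ee^{8(F-EF)}\le Ee^{80|\nabla F|^2}$.

(iii) The sum of $\exp(\sum_{s<s'}a_{ss'}x_sx_{s'}+\sum_sb_sx_s)$ over $x_s=\pm1$ is nonzero if $\sum_{s'}|a_{ss'}|\le1/40$ and $|\operatorname{Im}b_s|\le1/40$ for all $s$. This is a special case of Barvinok and Barvinok (2021, Theorem 1.1).

LEMMA B.1: *Arrange labels with proportions $\pi_b$ uniformly on the circle. For $k\le4$ offsets $j_i$, distinct modulo $n$, let $\Gamma$ count the $t$ such that $t+j_i$ has label $b_i$ for every $i$. Put $\bar\Gamma\equiv n\prod_i\pi_{b_i}$. Then $E(\Gamma-\bar\Gamma)^2\le C\bar\Gamma$.*

PROOF: Each $t$ is counted with probability at least $[1-C/\min_i(n\pi_{b_i})]\prod_i\pi_{b_i}$. Since $\bar\Gamma\le\min_in\pi_{b_i}$, we get $E\Gamma\ge\bar\Gamma-C$. Each pattern overlaps at most 16 patterns, and two disjoint patterns both occur with probability at most $(1+C/n)\prod_i\pi_{b_i}^2$. Thus $E\Gamma^2\le\bar\Gamma^2+C\bar\Gamma$. Expand the square. *Q.E.D.*

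Let $|x|_{\mathbb T}$ denote the distance from $x$ to $2\pi\mathbb Z$.

LEMMA B.2: *Let $H=\sum_iH_i(\chi_i)$ be real, where the $\chi_i$ are independent and take each of their values with probability at least $\alpha_0$. Put $\beta\equiv\sum_iE|H_i(\chi_i)-H_i(\chi_i')|_{\mathbb T}^2$, with $\chi_i'$ independent copies. For $A>0$,*

$$Ee^{-A(1-\cos H)}\le1-c\min(A\beta,A,\alpha_0).$$

PROOF: Assume $\beta>0$. Let $\Delta_i\in[-\pi,\pi]$ be a symmetrically distributed representative of $H_i(\chi_i)-H_i(\chi_i')$. Put $y\equiv1-\cos\sum\Delta_i$ and $\beta_1\equiv\min(\beta,1)$. Since $0\le E\cos\Delta_i\le1-cE\Delta_i^2$, we have $Ey\ge c\beta_1$.

The triangle inequality gives $\Delta_i^2\le4\beta/\alpha_0$. Hence $E(\sum\Delta_i)^4\le7\beta^2/\alpha_0$, and so $Ey^2\le C\beta_1^2/\alpha_0$. Put $A'\equiv\min(A,c'\alpha_0/\beta_1)$ with $c'$ small. Using $1-\cos(x-x')\le2(1-\cos x)+2(1-\cos x')$, we obtain

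$$\big[Ee^{-A(1-\cos H)}\big]^2\le Ee^{-A'y/2}\le1-\tfrac12A'Ey+\tfrac18A'^2Ey^2\le1-cA'\beta_1 .$$

Take square roots. *Q.E.D.*

PROOF OF LEMMA A.1: This is a version of the Hellinger chain rule (see Jayram (2009)). Let $\bar\nu_a$ be the law of $T_a$ given $T_{<a}$ under $\nu$. Put $y_a\equiv[\mu_a(T_a)/\bar\nu_a(T_a)]^{1/2}-1$ and $z\equiv\sum_aEd_H^2(\bar\nu_a,\mu_a)$. Then

$$E(y_a\mid T_{<a})=-\tfrac12d_H^2(\bar\nu_a,\mu_a),\qquad E(y_a^2\mid T_{<a})\le d_H^2(\bar\nu_a,\mu_a).$$

Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$d_{TV}=E\Big[1-\prod_a(1+y_a)^2\Big]_+\le\Pr(\min_ay_a<-\tfrac12)+2E\Big|\sum_ay_a\Big|+2E\sum_ay_a^2\le2\sqrt z+7z .$$

As $d_{TV}\le1$, it is at most $9\sqrt z$. Convexity of $d_H^2$ lets us replace $\bar\nu_a$ by $\nu_a$. *Q.E.D.*

PROOF OF LEMMA A.2: The term of degree $k$ in $\ln M$ has the tensor $\operatorname{cum}(Y_{\alpha_1},\dots,Y_{\alpha_k})/(k!\prod\sigma_{\alpha_i})$, restricted to centered $f_j$. Restriction does not increase the norm. Group the coordinates into *blocks*: each $u$-coordinate, each $f_j$, and each $q_j$.

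*A deterministic bound.* Each $Y_\alpha$ is a sum of monomials in $\xi$ that are bounded by one and whose absolute first moments sum to at most $4\sigma_\alpha^2$. A joint cumulant of $k$ monomials vanishes unless their supports form a connected family. It is at most $k^k$ times the absolute first moment of any one of them.

A monomial meets at most four monomials of a given block. Counting spanning trees, one monomial has at most $k^{k-2}4^{k-1}$ connected completions from $k-1$ given blocks. Hence, with $\alpha_1$ fixed and the other indices ranging over given blocks,

$$\sum_{\alpha_2,\dots,\alpha_k}|\operatorname{cum}(Y_{\alpha_1},\dots,Y_{\alpha_k})|\le k^{Ck}\sigma_{\alpha_1}^2 .$$

By symmetry, each single cumulant is at most $k^{Ck}\sigma_{\alpha_2}^2$ in modulus. For any $k$ blocks, the smallest of which has $d_1$ coordinates, it follows that

$$\sum_{\alpha_1,\dots,\alpha_k}\frac{\operatorname{cum}(Y_{\alpha_1},\dots,Y_{\alpha_k})^2}{\prod_i\sigma_{\alpha_i}^2}\le k^{Ck}d_1\lambda^{2-k}.\tag{B1}$$

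*The decoupled model.* Here $\Psi-\Xi$ is a sum over the $p$ lags. Each summand involves five blocks, two of which are $u$-coordinates, and has no quadratic term. Its cubic term involves only triples with $d_1=1$, because $\Xi$ removes the others. By (B1), the norms sum to at most $Cp\lambda^{-1/2}$ for $k=3$, and to at most $k^{Ck}p(m\lambda^{2-k})^{1/2}$ for $k\ge4$. These bounds suffice because $m\le\lambda$.

*The serial model, $k\ge4$.* There are at most $4p$ blocks, so

$$\|F_k\|^2\le k^{Ck}m\lambda^2(p/\lambda)^k=k^{Ck}\,\tau\,(p^2/\lambda)(p/\lambda)^{k-4}.$$

This suffices because $p/\lambda\le n^{-1/6}$.

*The serial model, $k=2,3$.* Only pairs $(f_i,f_j)$ with $i\ne j$ contribute to $F_2$. A third cumulant of monomials vanishes if some site occurs exactly once. Thus $(q_i,q_j,f_l)$ contributes only if $i=j$. Likewise $(q_i,q_j,q_l)$ contributes only if the lags are equal or $\pm i\pm j\pm l\equiv0\pmod n$.

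Call these triples exceptional, together with all triples containing $u$, and all $(q_l,f_i,f_j)$ for which $i$, $j$, or $i-j$ is congruent to $\pm l$. There are $O(p^2)$ exceptional triples, each with $d_1=1$. By (B1), they contribute at most $Cp^2/\lambda$ to $\|F_3\|^2$. The triples $(f_j,f_j,f_j)$ give $\Xi$.

Every remaining nonzero cumulant is a constant times one count $\Gamma$ of Lemma B.1, or a sum of two such terms. Each count has an offset whose label $b$ is the argument of exactly one factor $f_i$. Since $f_i$ is centered, we may replace $\Gamma$ by $\Gamma-\bar\Gamma v_{ib}/(v\pi_b)$. Lemma B.1, applied to $\Gamma$ and to $v_{ib}$, bounds the mean square of this difference by $C\bar\Gamma$, because $\bar\Gamma\le v\pi_b$. On $\mathcal E_1$ we obtain the following bounds, up to constant factors.

| Blocks | Multiplier of $\Gamma$ | $\bar\Gamma$ | Mean square of a normalized entry | Number of entries |
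|---|---|---|---|---|
| $f_i,f_j$ | $\rho$ | $v\pi_b\pi_{b'}$ | $\rho/r$ | $p^2m^2$ |
| $f_i,f_j,f_j$ | $\rho$ | $v\pi_b\pi_{b'}$ | $\rho m/r^2$ | $p^2m^2$ |
| $f_i,f_j,f_l$ | $\rho$ | $v\pi_b\pi_{b'}\pi_{b''}$ | $\rho/r^2$ | $p^3m^3$ |
| $q_l,f_i,f_j$ | $\rho^2$ | $v\pi_a\pi_b\pi_{b'}$ | $\rho^2/r^2$ | $p^3m^2$ |

In the first three rows, different subscripts denote different signed lags. In the last row the two counts have offsets $(0,l,i,l+j)$ and $(0,l,j,l+i)$.

The first row contributes $\rho p^2m^2/r=\rho\tau$. The others contribute no more, since $pm\le r$. Let $\delta^2$ be $p^2/\lambda$ plus the sum of the squares of all these modified entries. *Q.E.D.*

PROOF OF LEMMA A.3: (a) Order the sites, and write $L=\sum_s\xi_s(h_s+y_s)$ with $y_s\equiv\sum_{s'<s}q_{ss'}\xi_{s'}$. By (A4), $|h_s+y_s|\le1/2$ if the constant in $R_0$ is small. Since $Ee^{z\xi}\le e^{\bar\rho z^2}$ for $|z|\le1$, the variable $\exp[2L-4\bar\rho\sum(h_s+y_s)^2]$ has mean at most one. The Cauchy–Schwarz inequality gives

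$$M(w)^2\le\exp\Big(8\bar\rho\sum_sh_s^2\Big)\,E\exp\Big(8\bar\rho\sum_sy_s^2\Big).$$

By Lemma A.2, $\bar\rho\sum h_s^2\le\operatorname{var}L\le C|w|^2$.

Put $\beta_s\equiv\sum_{s'<s}q_{ss'}^2$. Then $p\beta_s\le CpR_0^2/\lambda$ is small. Symmetrization and Khintchine's inequality give

$$Ey_s^{2k}\le8^kk!\,E\Big(\sum_{s'<s}q_{ss'}^2\xi_{s'}^2\Big)^k\le8^kk!\,\bar\rho\beta_s^k .$$

Hence $E\exp(16p\bar\rho y_s^2)\le1+Cp\bar\rho^2\beta_s$. Each $\xi$ enters at most $2p$ of the $y_s$. By (i), $E\exp(8\bar\rho\sum y_s^2)\le\exp(C\bar\rho^2\sum\beta_s)\le e^{C|w|^2}$.

(b) Substitute $\eta_s=(1+x_s)/2$. The Bernoulli weights change only the real parts of the $b_s$ in (iii). By (A4) and (iii), $M$ has no zero in the complex ball of radius $R_0$. On this ball, $\operatorname{Re}\ln M(w)\le\ln M(\operatorname{Re}w)\le CR_0^2$, and $\ln M(0)=0$. Apply the Borel–Carathéodory coefficient bound on each complex line through zero. *Q.E.D.*

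PROOF OF LEMMA A.4: Write $\theta_{jb}$ and $\theta_j$ for the coefficients of the variables in (A2), and $\theta_0$ or $\theta_{0j}$ for those of the totals. All lie in $[-\pi,\pi]$. Put $g_j(b)\equiv\theta_{jb}$ for $b<a$, and $g_j(a)\equiv\rho\theta_{|j|}$. By (A3), up to a constant,

$$\theta'T^+=\sum_sh_s\xi_s+L_2,\qquad L_2\equiv\sum_j\theta_jY_j=\sum_{\{s,s'\}}\theta_{ss'}\xi_s\xi_{s'} .$$

Here $h_t=\theta_0+\sum_jg_j(\ell_{t+j})$ in the serial model, and $h_{(t,j)}=\theta_{0j}+g_j(\ell_{t+j})$ in the decoupled model. We may add multiples of $2\pi$ to any $g_j(b)$, $b\le a$, and to the coefficients of the totals. Centering the $g_j$ then gives a representative $w$ with $q_j=\theta_j$.

*Step 1: quadratic coefficients.* We use the decoupling device of Götze (1979). Put $\Theta\equiv\sum_j\theta_j^2$. Split the sites into sets $\mathcal A$ and $\mathcal A^c$ so that the crossing pairs carry at least half of $\sum\theta_{ss'}^2=\sum_jv_{ja}\theta_j^2$. For $s\in\mathcal A$, put

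$$\beta_s\equiv\sum_{s'\notin\mathcal A}\theta_{ss'}^2,\qquad H_s\equiv\sum_{s'\notin\mathcal A}\theta_{ss'}(\eta_{s'}-\eta'_{s'}),$$

where $\eta'$ is an independent copy. Applying the Cauchy–Schwarz inequality in the variables of $\mathcal A$ gives

$$|\phi(\theta)|^2\le E\prod_{s\in\mathcal A}|1-\rho+\rho e^{\mathrm iH_s}|\le E\exp\Big[-\bar\rho\sum_{s\in\mathcal A}(1-\cos H_s)\Big].$$

Condition on $\eta'$, and apply (i) with $k=2p$ and Lemma B.2 with $\alpha_0=\bar\rho$. Since $\beta_s\le2\Theta$ and $\bar\rho^2\sum\beta_s\ge c\lambda\Theta$,

$$|\phi(\theta)|^2\le\exp\Big[-c\bar\rho^2\sum_s\min(\beta_s,1/p)\Big]\le\exp[-c\lambda\min(\Theta,1/p)].$$

The ratio of $\lambda/p$ to $K$ is as large as we wish. Hence $|\phi(\theta)|\le e^{-K}$ unless $\lambda\Theta\le CK$, which we assume from now on.

*Step 2: linear coefficients.* Lemma A.3(a) gives $Ee^{6|L_2|}\le2e^{CK}$. Let $\Upsilon$ be the sum of the first $k_0\equiv\lceil C'K\rceil$ terms of the power series of $e^{\mathrm iL_2}$. The remainder is at most $3^{-k_0}e^{3|L_2|}$ in modulus. For large $C'$ we therefore have $\|e^{\mathrm iL_2}-\Upsilon\|_2\le e^{-K}$. The polynomial $\Upsilon$ has degree at most $2k_0$ in $\xi$, and $\|\Upsilon\|_2\le2$.

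Put $z_s\equiv2\bar\rho(1-\cos h_s)$ and $\mathcal Z(\theta)\equiv\frac12\sum_sz_s$. Expand $\exp(\mathrm i\sum h_s\xi_s)$ in the orthonormal basis $\prod_{s\in I}(\xi_s/\sqrt{\bar\rho})$. Its coefficient at $I$ has squared modulus $\prod_{s\in I}z_s\prod_{s\notin I}(1-z_s)$. The sum of these numbers over $|I|\le2k_0$ is at most $4^{k_0}\prod(1-z_s/2)\le4^{k_0}e^{-\mathcal Z}$. Hence

$$|\phi(\theta)|\le e^{-K}+2^{k_0+1}e^{-\mathcal Z/2}.$$

We may thus also assume $\mathcal Z(\theta)\le C_3K$ for a constant $C_3$.

In the decoupled model, reduce each $\theta_{0j}+g_j(b)$ to $[-\pi,\pi]$. Then $|w|^2\le C(\mathcal Z+\lambda\Theta)\le CK$, as required.

*Step 3: the serial model.* Put

$$\beta(\theta)\equiv\sum_j\sum_{b,b'}\pi_b\pi_{b'}|g_j(b)-g_j(b')|_{\mathbb T}^2,$$

which does not depend on the arrangement of the labels. The labels have the law of i.i.d. draws from $(\pi_b)$ conditioned on an event of probability at least $(n+1)^{-m}$. For i.i.d. labels, $\ell_t$ is independent of $h_t$, and each label enters at most $2p+1$ of the terms $\mathbb 1(\ell_t=a)(1-\cos h_t)$. By (i) and Lemma B.2 with $\alpha_0=c/m$,

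$$Ee^{-\mathcal Z(\theta)}\le(n+1)^m\big[1-c\pi_a\min(p\rho\beta,1/m)\big]^{n/(2p+1)}\le(n+1)^me^{-c\min(r\beta,\lambda/p)} .$$

So there is a constant $C_4$ such that $r\beta(\theta)>C_4K$ implies $\Pr[\mathcal Z(\theta)\le C_3K]\le e^{-2K}$.

Let $\mathcal E_2$ be the event that the $\theta$ with $r\beta>C_4K$ and $\mathcal Z\le C_3K$ occupy at most a fraction $e^{-K}$ of the torus. By Fubini's theorem and Markov's inequality, $\Pr(\mathcal E_2^c)\le e^{-K}$.

It remains to consider $r\beta\le C_4K$. For each $j$, choose $b'$ to minimize $\sum_b\pi_b|g_j(b)-g_j(b')|_{\mathbb T}^2$, and move each $g_j(b)$ to within $\pi$ of $g_j(b')$. After centering, the $f$-part of $w$ has squared norm at most $Cr\beta\le CK$.

Reduce $u$ to $[-\pi,\pi]$. By (A4), $|h_t-u|\le1$, so $1-\cos h_t\ge ch_t^2$. The average of $h_t$ over $V$ is $u$. Hence $\sigma_0^2u^2\le\bar\rho\sum h_t^2\le C\mathcal Z\le CK$. *Q.E.D.*

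PROOF OF LEMMA A.5: By Lemmas A.2 and A.3, $|\Psi(w)|\le C\delta|w|^2+C|w|^3/R_0$ for $|w|\le R_0/2$. This gives the first assertion when $c_1$ and $c_0$ are small. The function $G$ is real because $Z$ is symmetric and $\tilde\Psi$ commutes with conjugation.

By (A4), the ball $|w|\le R$ maps injectively into the torus. The affine map from $T^+$ to $Y$ is block triangular, so the Jacobian of $w\mapsto\theta$ is $\omega\sigma_0^{-d_0}$. Also $\omega\le C$, by the first paragraph of the next proof. For $x\in\mathcal L$, Fourier inversion and Lemma A.4 give

$$\Pr[Y=(0,x)]=\frac{\omega}{\sigma_0^{d_0}(2\pi)^d}\int_{|y|\le R}M(\mathrm iy)e^{-\mathrm i\langle y,x\rangle}\,dy+O(e^{-K}).$$

Let $|x|\le R$. On each chord of the ball parallel to $x$, use Cauchy's theorem to move the contour from $\mathrm iy$ to $x+\mathrm iy$. On the connecting segments $w=zx+\mathrm iy$, with $0\le z\le1$ and $|y|=R$, we have

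$$|M(w)e^{-\langle w,x\rangle}|\le\exp\big[(z^2/2-z)|x|^2-R^2/2+R^2/100\big]\le e^{-R^2/4}.$$

On the new contour the integrand is $\exp[-|x|^2/2-|y|^2/2+\Psi(x+\mathrm iy)]$, and $\operatorname{pr}$ is the identity. Since $\Pr(|Z|>R)\le2^de^{-R^2/4}$, we may extend the integral to all $y$ after inserting $\operatorname{pr}$. Thus

$$\Pr[Y=(0,x)]=(2\pi\sigma_0^2)^{-d_0/2}\gamma(x)\,Ee^{\Psi(\operatorname{pr}(x+\mathrm iZ))}+O(n^{Cpm}e^{-K}).$$

The exponent $C$ here does not depend on $C_0$, because $R\le R_0\le\sqrt n$.

By Stirling's formula, $\Pr(Y^u=0)=(2\pi\sigma_0^2)^{-d_0/2}e^{-\kappa_0}$ with $|\kappa_0|\le Cp/r\le C\delta$. This probability is at least $n^{-Cp}$. The ball contains at most $n^{Cpm}$ points of $\mathcal L$. Finally, Lemma A.3(a) and a $1/2$-net of the unit sphere give $\Pr(|Y|>R)\le5^de^{-cR^2}\le5^de^{-K}$ for large $C_2$. The total error is at most $n^{Cpm}e^{-K}$, which is at most $n^{-10}$ for large $C_0$. *Q.E.D.*

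PROOF OF LEMMA A.6: (a) When $Y^u=0$, we have $|Y^\circ|^2=\sum Y_{jb}^2/\sigma_{jb}^2+\sum Y_j^2/\sigma_j^2$. An arbitrary point of the $(f,q)$-space corresponds to real values of the $Q_j$ and of the sums $\sum_{V_{jb}}\eta^j_t$, $b\le a$, where the latter add to $r_a$ for each $j$. Round all these numbers by at most one, preserving those sums. By (A3), the point moves a squared distance at most $Cpm/\lambda\le1$.

Hence the Voronoi cell $\mathcal V$ of $\mathcal L$, centered at zero, lies in the unit ball. It is symmetric and has volume $\omega$. Jensen's inequality gives

$$\Pr(\bar Z=x)=\gamma(x)\,\omega^{-1}\int_{\mathcal V}e^{-\langle x,y\rangle-|y|^2/2}\,dy\ge e^{-1/2}\gamma(x).$$

For the other parts, put $\zeta_0\equiv Z'+\mathrm iZ$, so that $|\zeta-\zeta_0|\le1$. For a function $F$, let $F^*$ be the supremum of $|F|$ over the complex unit ball centered at $\zeta_0$.

(b) Put $[w]\equiv(\sum_{j,b}|\sigma_{jb}f_j(b)|^4)^{1/4}\le|w|$. Since $|E\xi^3|\le\bar\rho$, we have $|\nabla\Xi(w)|\le C\lambda^{-1/2}[w]^2$. Also $E[\zeta_0]^4\le Cpm$. Gaussian concentration then gives $\|(1+[\zeta_0])^2\|_q\le C(\sqrt{pm}+q)$ for $q\ge2$. As $\Xi$ is odd, $E\Xi(\zeta_0)=0$. By (ii) and the mean value inequality,

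$$\|\Xi^*\|_q\le C(q/\lambda)^{1/2}(\sqrt{pm}+q).\tag{B2}$$

For $q=4\ln n$, this is at most $C[(\tau\ln n)^{1/2}+n^{-1/6}\ln^{3/2}n]\le1/(8e)$. Apply Markov's inequality.

(c) We first show that a homogeneous polynomial $F$ of degree $k$ involving at most two $u$-coordinates satisfies

$$\|F^*\|_4\le k^{Ck}\|F\|.\tag{B3}$$

Add independent standard normal real parts to those $u$-coordinates of $\zeta_0$, and call the result $\zeta_1$. Put $z\equiv1+|\zeta_1-\zeta_0|$, and let $\mathsf F$ be the tensor of $F$. Then

$$F^*\le\sum_{l=0}^k\binom kl\,\|\mathsf F(\zeta_1^{\otimes l},\cdot)\|\,z^{k-l}.$$

The relevant coordinates of $\zeta_1$ are independent circular complex normals. By Wick's formula, $E\|\mathsf F(\zeta_1^{\otimes l},\cdot)\|^2=2^ll!\,\|F\|^2$. By Gaussian hypercontractivity, the $L^8$ norm of this contraction is at most $C^l$ times its $L^2$ norm. Also $\|z^{k-l}\|_8\le k^{Ck}$. Hölder's inequality gives (B3).

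The event $|\zeta_0|>R$ has probability at most $2^de^{-R^2/4}\le n^{-100}$. It contributes negligibly, since $|\tilde\Psi|\le n$ and $\|\Xi^*\|_8\le C$. On its complement, $\tilde\Psi(\zeta)=\kappa_0+\Psi(\zeta)$, and Lemma A.3(b) gives

$$(\Psi-\Xi)^*\le\sum_{2\le k\le20\ln n}F_k^*+Cn^{-10}.$$

By (B3) and Lemma A.2, the $L^4$ norm of the right side is at most

$$\delta\sum_{2\le k\le20\ln n}k^{Ck}n^{-\max(k-4,0)/12}+Cn^{-10}\le C\delta .$$

(d) Put $\psi\equiv|\nabla\Psi|\circ\operatorname{pr}$. By Lemma A.5 and Cauchy's estimate, the Hessian of $\Psi$ has operator norm at most $1/100$ on the ball of radius $2R$. Thus $\psi$ is Lipschitz with constant $1/100$, and $\psi\le R$.

When $|\zeta_0|\le R$, Cauchy's estimate also gives $\psi(\zeta_0)\le\Psi^*$. By (B2) and the proof of (c), $E\psi(\zeta_0)\le C$ and $E|\tilde\Psi(\zeta_0)|\le C$. Gaussian concentration now gives $E\exp[80\psi(\zeta_0)^2]\le C$.

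The real gradient of $\operatorname{Re}\tilde\Psi$ has length at most $\psi$, so (ii) yields $E\exp[8\operatorname{Re}\tilde\Psi(\zeta_0)]\le C$. Finally, $|\tilde\Psi(\zeta)-\tilde\Psi(\zeta_0)|\le\psi(\zeta_0)+1$, and the Cauchy–Schwarz inequality completes the proof. *Q.E.D.*

## REFERENCES

BAGNATO, L., A. PUNZO, AND O. NICOLIS (2012): "The Autodependogram: A Graphical Device to Investigate Serial Dependences," *Journal of Time Series Analysis*, 33, 233–254.

BARVINOK, A., AND N. BARVINOK (2021): "More on Zeros and Approximation of the Ising Partition Function," *Forum of Mathematics, Sigma*, 9, e46.

BOUCHERON, S., G. LUGOSI, AND P. MASSART (2013): *Concentration Inequalities*. Oxford: Oxford University Press.

BRENNAN, M., G. BRESLER, AND D. NAGARAJ (2020): "Phase Transitions for Detecting Latent Geometry in Random Graphs," *Probability Theory and Related Fields*, 178, 1215–1289.

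BUBECK, S., J. DING, R. ELDAN, AND M. RÁCZ (2016): "Testing for High-Dimensional Geometry in Random Graphs," *Random Structures and Algorithms*, 49, 503–532.

BUBECK, S., AND S. GANGULY (2018): "Entropic CLT and Phase Transition in High-Dimensional Wishart Matrices," *International Mathematics Research Notices*, 2018, 588–606.

DAWSON, R., AND I. J. GOOD (1957): "Exact Markov Probabilities from Oriented Linear Graphs," *The Annals of Mathematical Statistics*, 28, 946–956.

DIACONIS, P., AND M. SIMPER (2022): "Statistical Enumeration of Groups by Double Cosets," *Journal of Algebra*, 607, 214–246.

EGORYCHEV, G. P. (1981): "The Solution of van der Waerden's Problem for Permanents," *Advances in Mathematics*, 42, 299–305.

FINNER, H. (1992): "A Generalization of Hölder's Inequality and Some Probability Inequalities," *The Annals of Probability*, 20, 1893–1901.

FULTON, W., AND J. HARRIS (1991): *Representation Theory: A First Course*. New York: Springer-Verlag.

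GENEST, C., AND B. RÉMILLARD (2004): "Tests of Independence and Randomness Based on the Empirical Copula Process," *Test*, 13, 335–369.

GÖTZE, F. (1979): "Asymptotic Expansions for Bivariate von Mises Functionals," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 50, 333–355.

GRANGER, C. W. J., AND J. L. LIN (1994): "Using the Mutual Information Coefficient to Identify Lags in Nonlinear Models," *Journal of Time Series Analysis*, 15, 371–384.

HALLIN, M., J.-F. INGENBLEEK, AND M. L. PURI (1985): "Linear Serial Rank Tests for Randomness Against ARMA Alternatives," *The Annals of Statistics*, 13, 1156–1181.

HONG, Y. (1998): "Testing for Pairwise Serial Independence via the Empirical Distribution Function," *Journal of the Royal Statistical Society*, Ser. B, 60, 429–453.

HONG, Y., AND H. WHITE (2005): "Asymptotic Distribution Theory for Nonparametric Entropy Measures of Serial Dependence," *Econometrica*, 73, 837–901.

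JAYRAM, T. S. (2009): "Hellinger Strikes Back: A Note on the Multi-Party Information Complexity of AND," in *Proceedings of APPROX–RANDOM 2009*. Berlin: Springer-Verlag, 562–573.

JIANG, T., AND D. LI (2015): "Approximation of Rectangular Beta-Laguerre Ensembles and Large Deviations," *Journal of Theoretical Probability*, 28, 804–847.

LI, M., Y. XU, AND Z. ZHOU (2026): "Testing for Serial Independence via Auto Hilbert–Schmidt Independence Criterion," arXiv:2605.22025.

PISIER, G. (1986): "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, Vol. 1206. Berlin: Springer-Verlag, 167–241.

ROBINSON, P. M. (1991): "Consistent Nonparametric Entropy-Based Testing," *Review of Economic Studies*, 58, 437–453.

SINKHORN, R. (1967): "Diagonal Equivalence to Matrices with Prescribed Row and Column Sums," *American Mathematical Monthly*, 74, 402–405.

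SKAUG, H. J., AND D. TJØSTHEIM (1993): "A Nonparametric Test of Serial Independence Based on the Empirical Distribution Function," *Biometrika*, 80, 591–602.

WHITTLE, P. (1955): "Some Distribution and Moment Formulae for the Markov Chain," *Journal of the Royal Statistical Society*, Ser. B, 17, 235–242.
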